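# Learning Degree-$k$ Ancestral Graphs Takes $d^{k/2+O(1)}$ Independence Tests, and $d^{k+O(1)}$ with Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Without hidden variables, Markov blanket algorithms learn a causal graph on $d$ variables of degree at most $k$ with $f(k)\,d^2$ conditional-independence tests. We determine how much of this advantage survives hidden variables. We assume exact tests and a distribution faithful to a maximal ancestral graph whose degree is at most a known constant $k$. With hidden confounders and no selection bias, the optimal worst-case number of tests is $d^{k/2+O(1)}$. With both, it is $d^{k+O(1)}$. The $O(1)$ terms do not depend on $k$. The upper bounds come from one deterministic algorithm and improve on the $O(d^{2k+4})$ bound of FCI+. The algorithm rests on a dichotomy: either total conditioning returns small Markov blankets, or a short search reveals a new cut in the causal order. The lower bounds hold for randomized algorithms, even if perfect feature selection on any subset of the variables counts as one step and only a single adjacency has to be found.

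**Keywords:** causal structure learning, feature selection, Markov blanket, hidden variables, selection bias, query complexity

## 1. Introduction

This paper studies how many conditional-independence tests are needed to learn a sparse causal graph. Let $d$ be the number of variables and $k$ the maximum degree. The PC algorithm (Spirtes et al., 2001) may use on the order of $d^{k+2}$ tests. Margaritis and Thrun (1999) and Pellet and Elisseeff (2008a) first find the Markov blanket of each variable and then search only inside the blankets. In a directed acyclic graph (DAG), a blanket has at most $k^2$ members, so the degree disappears from the exponent of $d$. This is the theoretical reason to expect structure learning based on feature selection to scale. The dependence on the graph was later refined by Mokhtarian et al. (2021), using the in-degree, and by Franquesa Monés et al. (2026), using the largest undirected clique of the essential graph.

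These guarantees require a distribution that is faithful to a DAG on the observed variables. When common causes are hidden or samples are selected, the appropriate model is a *maximal ancestral graph* (MAG; Richardson and Spirtes, 2002). Sparsity then no longer limits the blankets. In the path $X_1\leftrightarrow X_2\leftrightarrow\dots\leftrightarrow X_d$, which has degree two, every blanket contains all other variables.

The FCI algorithm learns a MAG up to Markov equivalence (Spirtes et al., 1999; Zhang, 2008), but its search is exponential. RFCI is faster and can return less information (Colombo et al., 2012). Pellet and Elisseeff (2008b) extended the blanket approach to hidden variables, and Akbari et al. (2021) proved nearly matching upper and lower bounds for a recursive version. Those bounds are exponential in a parameter that equals about $d$ for the path above. In terms of the degree, the best bound we know of is that of FCI+ (Claassen et al., 2013), which uses $O(d^{2k+4})$ tests. None of these results excludes an algorithm that uses $f(k)\,d^2$ tests, as for DAGs.

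We show that no such algorithm exists, and we find the optimal exponent up to an additive constant. For fixed $k\ge6$ and exact tests, the results are as follows.

| MAGs of degree at most $k$ | Lower bound | Upper bound | FCI+ |
|---|---|---|---|
| Confounding only | $\Omega(d^{k/2-3})$ | $O(d^{\lfloor k/2\rfloor+3})$ | $O(d^{2k+4})$ |
| Confounding and selection | $\Omega(d^{k-5})$ | $O(d^{k+3})$ | $O(d^{2k+4})$ |

Selection without confounding needs only $O(d^2)$ tests, by the usual blanket argument. Thus confounding puts the degree back in the exponent, and selection, harmless by itself, then doubles its coefficient.

Two ingredients of our algorithm come from earlier work. Closing a set of nodes under known separating sets is the idea behind FCI+. Growing a prefix of the causal order was used for DAGs by Shiragur et al. (2024) and Franquesa Monés et al. (2026). The main new steps are a dichotomy for large blankets (Lemmas 12 and 13), a way to find many parents by guessing few confounded neighbors (Lemma 10), and the hard networks.

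Section 2 gives the definitions and the main theorem. Section 3 develops the algorithm, and Section 4 gives the lower bounds. We conclude in Section 5. Proofs are in Appendix A.

### 1.1 Notation

Italic capitals denote variables or nodes, and boldface capitals denote sets of them. The set of observed variables is $\mathbf V$, with $|\mathbf V|=d$. The degree of a node counts edges of all types. An operator such as $\mathbf{Pa}(\cdot)$, applied to several nodes, returns the union of its values.

## 2. Background

### 2.1 Feature Selection

A *test* reveals, without error, whether $(X\perp\!\!\!\perp Y\mid\mathbf Z)$ holds. Ideal feature selection returns the predictors that remain dependent on the target given all other predictors. This is the *total conditioning* of Pellet and Elisseeff (2008a), and we allow it on any subset.

**Definition 1 (Blanket query)** *For $Y\in\mathbf R\subseteq\mathbf V$, let*
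$$\mathbf{Mb}_{\mathbf R}(Y)=\{X\in\mathbf R\setminus\{Y\} : (X\not\perp\!\!\!\perp Y\mid\mathbf R\setminus\{X,Y\})\}.$$
*A* blanket query *on $\mathbf R$ returns the* blanket graph *of $\mathbf R$, which joins $X$ and $Y$ when $X\in\mathbf{Mb}_{\mathbf R}(Y)$.*

Any test is answered by the blanket query on $\mathbf Z\cup\{X,Y\}$. We prove our upper bounds for tests and our lower bounds for blanket queries, so both hold in either model.

### 2.2 Causal Structure Learning

Our graphs have at most one edge between two nodes. We call $W$ a *parent* of $X$ if $W\to X$, and a *sibling* of $X$ if $W\leftrightarrow X$. The set $\mathbf{Up}(X)$ consists of the parents $\mathbf{Pa}(X)$ and the nodes joined to $X$ by undirected edges.

The *ancestors* $\mathbf{An}(X)$ and *descendants* $\mathbf{De}(X)$ are defined by directed paths and include $X$. The set $\mathbf{Ant}(X)$ of nodes *anterior* to $X$ is the smallest set that contains $X$ and is closed under $\mathbf{Up}$.

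**Definition 2 (Ancestral graph)** *A graph is* ancestral *if it has no directed cycle, no node is an ancestor of one of its siblings, and no endpoint of an undirected edge receives an arrowhead.*

It follows that a node that receives an arrowhead is anterior to $X$ only if it is an ancestor of $X$.

A *walk* may repeat nodes and edges. An interior occurrence of a node is a *collider* if both of its edges on the walk point into it, and a *noncollider* otherwise.

**Definition 3 ($m$-separation)** *A walk between distinct nodes $X,Y\notin\mathbf Z$ is* active *given $\mathbf Z$ if all its colliders, and none of its noncolliders, are in $\mathbf Z$. If there is no such walk, $\mathbf Z$* separates *$X$ and $Y$. An ancestral graph is a* MAG *if every nonadjacent pair is separated by some set.*

This is equivalent to the usual definition by paths (Richardson and Spirtes, 2002; van der Zander et al., 2019). We assume throughout that independence in the data coincides with separation in a MAG $\mathcal G$. Bidirected edges arise from confounding, and undirected edges arise from selection. Every MAG has a distribution of this kind (Richardson and Spirtes, 2002).

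The goal is the Markov equivalence class of $\mathcal G$. Given the adjacencies and one separating set for each nonadjacent pair, the orientation rules of Zhang (2008) return the complete partial ancestral graph of this class with no further tests. It therefore suffices to find the separating sets.

Let $Q_{\rm cs}(d,k)$ be the least $q$ such that some randomized algorithm, using at most $q$ tests, finds the class with probability at least $2/3$ for every MAG with $d$ nodes and degree at most $k$. Define $Q_{\rm c}(d,k)$ in the same way for MAGs without undirected edges.

**Theorem 4** *For every $k\ge6$ there is $c_k>0$ such that, for all sufficiently large $d$,*
$$c_k\,d^{k/2-3}\le Q_{\rm c}(d,k)\le 2^{O(k^2)}d^{\lfloor k/2\rfloor+3},$$
$$c_k\,d^{k-5}\le Q_{\rm cs}(d,k)\le 2^{O(k^2)}d^{k+3}.$$
*The upper bounds are attained deterministically. The lower bounds also hold for blanket queries. (Proof in Appendix A.)*

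## 3. Causal Network Construction with Hidden Variables

In this section, $\mathcal G$ is a MAG of degree at most $k\ge2$. We set $r=\lfloor k/2\rfloor$ if $\mathcal G$ is known to have no undirected edges, and $r=k$ otherwise. To propose a set $\mathbf{Up}(X)$, the algorithm guesses at most $r$ arbitrary nodes and makes a further choice among $2^{O(k^2)}$ options.

### 3.1 Markov Blankets in a Prefix

**Definition 5 (Prefix, shadow)** *A* prefix *is a set of nodes closed under $\mathbf{Up}$. The* shadow *$\mathbf{Sh}(X)$ is the set of descendants of the children and siblings of $X$.*

The shadow is closed under taking descendants. By Definition 2, it is disjoint from $\mathbf{Ant}(X)$. The next two properties are forms of standard facts (see Richardson, 2003).

**Property 6 (Local separation)** *In any ancestral graph, suppose that $\mathbf Z$ contains $\mathbf{Up}(X)$ and is disjoint from $\mathbf{Sh}(X)\cup\{X\}$. Then $\mathbf Z$ separates $X$ from $Y\notin\mathbf Z\cup\{X\}$ if and only if $Y\notin\mathbf{Sh}(X)$.*

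**Property 7 (Total conditioning in a prefix)** *Two nodes are joined in the blanket graph of a prefix $\mathbf U$ if and only if some walk in $\mathbf U$ connects them and has no noncolliders. This graph is the union of a family of cliques in which each node occurs at most $k+1$ times.*

Suppose that $\mathcal G$ has no bidirected edges. Then a blanket consists of neighbors and other parents of children, so it has at most $k^2$ members. Each nonadjacent pair $X,Y$ is separated by $\mathbf{Up}(X)$ or by $\mathbf{Up}(Y)$. Total conditioning followed by a subset search thus takes $O(d^2+dk^22^{k^2})$ tests. The difficulty in general is that the cliques of Property 7 can be arbitrarily large.

### 3.2 From Candidate Parents to Separating Sets

Whenever we store a separating set, we first *prune* it: we delete single nodes for as long as some deletion preserves independence. This takes at most $d^2$ tests. The following fact is known (Spirtes et al., 1999; Claassen and Heskes, 2011).

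**Lemma 8** *A pruned separating set of $X$ and $Y$ is contained in $\mathbf{Ant}(X,Y)$.*

We write $\mathbf{Sep}(X,Y)$ for the stored set. A pair is *open* if it has no stored set. A set of nodes is *settled* if all its open pairs are adjacent in $\mathcal G$. The closure $\mathrm{cl}(\mathbf T)$ is the smallest superset of $\mathbf T$ that contains the stored separating set of each of its pairs.

Algorithm 1 is a variant of the hierarchy search of FCI+. It receives, for each node $X$, a list $L(X)$ of candidates for $\mathbf{Up}(X)$.

**Algorithm 1** Find Separating Sets by Closure

```
procedure COMPLETE(A, L)
  repeat
    for each open pair {X,Y} ⊆ A, each P ∈ L(X), each P' ∈ L(Y) do
      Z ← cl({X,Y} ∪ P ∪ P') \ {X,Y}
      if {X,Y} is still open and X ⊥ Y | Z then
        prune Z and store it as Sep(X,Y)
  until a full pass stores nothing
```

**Lemma 9** *If $\mathbf A$ is a prefix and $\mathbf{Up}(X)\in L(X)$ for all $X\in\mathbf A$, then $\mathbf A$ is settled after* COMPLETE$(\mathbf A,L)$.

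Listing all sets of at most $k$ nodes at both ends of a pair costs about $d^{2k}$. We avoid this by growing a settled prefix $\mathbf S$. For $X\in\mathbf S$, we take $L(X)$ to be the subsets of the neighbors of $X$ in $\mathbf S$. There are at most $2^k$ of them.

For $Y\notin\mathbf S$, we use the fact that a node with many parents has few siblings. Once the descendants of those siblings are removed, feature selection returns exactly the parents. The list $\mathrm{Cand}(Y,\mathbf S)$ contains all subsets of $\mathbf S$ of size at most $r$, and all sets obtained as follows.

1. Choose $\mathbf B\subseteq\mathbf S$ with $|\mathbf B|\le r$. Choose a set $F$ of ordered pairs $(W,W')$ of adjacent nodes with $W\in\mathbf B$ and $W'\in\mathbf S$.
2. Apply the following rule until $F$ stops growing. If $(W,W')\in F$, if $W''\in\mathbf S\setminus\{W\}$ is adjacent to $W'$ but not to $W$, and if $W'\in\mathbf{Sep}(W,W'')$, add $(W',W'')$ to $F$.
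3. Form $\mathbf Z$ by removing from $\mathbf S$ the nodes of $\mathbf B$ and all nodes that occur in $F$. Put $\mathbf{Mb}_{\mathbf Z\cup\{Y\}}(Y)$ on the list.

There are $2^{O(k^2)}d^r$ choices, and each costs at most $d$ tests.

**Lemma 10** *If $\mathbf S$ is a settled prefix, $Y\notin\mathbf S$, and $\mathbf S\cup\{Y\}$ is a prefix, then $\mathbf{Up}(Y)\in\mathrm{Cand}(Y,\mathbf S)$.*

### 3.3 Splitting Large Blankets

We cannot simply add one node at a time, because the data need not reveal whether $\mathbf S\cup\{Y\}$ is a prefix. We therefore keep a second prefix $\mathbf U\supsetneq\mathbf S$ and work on the block $\mathbf K=\mathbf U\setminus\mathbf S$. A *split* is a prefix strictly between $\mathbf S$ and $\mathbf U$. We will either find a split or settle all of $\mathbf U$.

The first step limits the contact between $\mathbf K$ and $\mathbf S$.

**Lemma 11** *Run* COMPLETE$(\mathbf S\cup\{Y\},L)$ *for each $Y\in\mathbf K$, with $L(Y)=\mathrm{Cand}(Y,\mathbf S)$. If all stored sets were inside $\mathbf S$, they remain so, and some $Y\in\mathbf K$ now forms open pairs with at most $k$ nodes of $\mathbf S$. Fix any such $Y$ and call this set of nodes $\mathbf N$. For $X\in\mathbf S\setminus\mathbf N$, let*
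$$\mathbf K_X=\{W\in\mathbf K:(W\perp\!\!\!\perp X\mid\mathbf{Sep}(X,Y))\}.$$
*If some $\mathbf K_X\ne\mathbf K$, then $\mathbf S\cup\mathbf K_X$ is a split. Otherwise, every node of $\mathbf S$ with a neighbor in $\mathbf K$ belongs to $\mathbf N$.*

The second step uses total conditioning. Let $\mathcal M$ be the blanket graph of $\mathbf U$, restricted to $\mathbf K$. Set
$$\ell=(k+1)^2(2k^2+1),\qquad\lambda=(k+1)\ell .$$
A node of $\mathbf K$ is *small* if it has fewer than $\lambda$ neighbors in $\mathcal M$. A *trial set* for $X\in\mathbf K$ is a set $\mathbf C\subseteq\mathbf K\setminus\{X\}$ of at most $k$ nodes, all but at most $r$ of which are small $\mathcal M$-neighbors of $X$.

A clique of $\mathcal M$ that contains a small node has at most $\lambda$ members. By Property 7, $X$ has at most $(k+1)\lambda$ small $\mathcal M$-neighbors, and hence $2^{O(k\log k)}d^r$ trial sets. For each of them, define
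$$\mathbf D=\{X\}\cup\{W\in\mathbf K\setminus(\mathbf C\cup\{X\}):(W\not\perp\!\!\!\perp X\mid\mathbf S\cup\mathbf C)\}.$$
The trial set *leaks* if $\mathcal M$ has an edge between $\mathbf D$ and $\mathbf K\setminus(\mathbf D\cup\mathbf C)$.

**Lemma 12** *If $\mathbf C$ leaks, then for some $Y\in\mathbf K\setminus(\mathbf D\cup\mathbf C)$ the set*
$$\mathbf E=\{W\in\mathbf D:(W\not\perp\!\!\!\perp Y\mid\mathbf S\cup\mathbf C)\}$$
*is nonempty. For any such $Y$, the set $\mathbf U\setminus\mathbf E$ is a split.*

**Lemma 13** *Suppose that at most $k$ nodes of $\mathbf S$ have a neighbor in $\mathbf K$, and that no trial set leaks. Then every node of $\mathbf K$ is small.*

Lemma 13 explains the exponent $k/2$. An arc contributes to two degrees but to only one parent set. Without undirected edges, many nodes of the large cliques therefore have at most $k/2$ parents in large cliques, and their parent sets are trial sets. If none of these leaks, any two such nodes in the same clique must be close in $\mathcal G$, apart from a few nodes that touch $\mathbf S$. This bounds the size of the cliques.

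### 3.4 The Complete Algorithm

**Algorithm 2** Learn a MAG by Splitting Prefixes

```
procedure SPLITANDSETTLE(k, r)
  S ← ∅;  chain ← {V}
  while S ≠ V do
    U ← smallest member of chain that strictly contains S;  K ← U \ S
    for each X ∈ S do L(X) ← all subsets of the neighbors of X in S

    /* Step 1: limit the contact with S */
    for each Y ∈ K do L(Y) ← Cand(Y,S);  COMPLETE(S ∪ {Y}, L)
    compute N and the sets K_X of Lemma 11
    if some K_X ≠ K then add S ∪ K_X to chain;  continue

    /* Step 2: total conditioning and search for a leak */
    M ← blanket graph of U, restricted to K
    if some trial set leaks then add U \ E (Lemma 12) to chain;  continue

    /* Step 3: all blankets in K are small */
    for each Y ∈ K do
      L(Y) ← all sets of at most k nodes from N and the M-neighbors of Y
    COMPLETE(U, L);  S ← U
  return the open pairs, as adjacencies, and the stored separating sets
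```

**Theorem 14** *For a MAG of degree at most $k\ge2$, with $r$ as above and exact tests, Algorithm 2 returns the true adjacencies and a separating set for every nonadjacent pair. It uses $2^{O(k^2)}d^{r+3}$ tests and $2^{O(k^2)}d^{r+O(1)}$ other operations. (Proof in Appendix A.)*

## 4. Networks That Defeat Feature Selection

As in earlier lower bounds (Mokhtarian et al., 2021; Franquesa Monés et al., 2026), the aim is to make the oracle answer "dependent" for as long as possible. Those bounds hide an independence inside an almost complete subgraph, whose size is limited by the degree. We instead hide all independences of a large sparse graph.

### 4.1 Construction

Each network consists of a *base* and three *legs*, numbered modulo 3. A leg is a directed path of $2h$ nodes, possibly with additional forward arcs. Its first $h$ nodes form its *upper half*, and the others form its *lower half*.

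Name the upper nodes $A_0,\dots,A_{3h-1}$ so that $A_i$ lies in leg $i$. Name the lower nodes $B_0,\dots,B_{3h-1}$ so that $B_i$ lies in leg $i+1$. The bidirected edges are
$$A_i\leftrightarrow A_{i+1}\quad(0\le i<3h-1),\qquad A_i\leftrightarrow B_i\quad(0\le i<3h).$$
There are no other edges between legs. All edges between the base and the legs are arcs out of the base, and every base node has an upper child. We complete the graph in two ways, and in each case designate certain sets as *blockers*.

**Confounding only.** Let $h\ge m\ge1$. The base is a sequence of $3m(m+1)/2$ nodes. In the base and in each leg, every node has its $m$ immediate predecessors as parents, or all its predecessors if there are fewer. For $i\le m$, the $i$th node of each leg also receives $m-i+1$ parents from the base, with each base node used exactly once.

Every node other than the first $m$ base nodes then has exactly $m$ parents. These parent sets are the blockers. The graph has $d=6h+3m(m+1)/2$ nodes and degree at most $k=2m+3$.

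**Confounding and selection.** Let $m\ge2$, $h\ge1$ and $j=\lceil(m+1)/2\rceil$. The base consists of $3h(m-1)+3$ nodes on a circle. Two of them are joined by an undirected edge when their circular distance is at most $j$. The first node of each leg receives $m$ parents from the base. Every other leg node has as parents its predecessor and $m-1$ base nodes. We assign these arcs so that each base node has exactly one upper child and at most one lower child.

The blockers are the parent sets of the leg nodes, and the unions of two disjoint runs of $j$ consecutive base nodes. The graph has $d=3h(m+1)+3$ nodes and degree at most $k=m+4$.

**Lemma 15** *Both graphs are MAGs.*

In these networks, each variable needs at most three hidden causes, and each hidden cause affects only two variables.

### 4.2 Lower Bounds

**Lemma 16** *In either graph, the blanket graph of $\mathbf R$ is complete unless $\mathbf R$ contains a blocker and is disjoint from the lower half of some leg.*

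When the nodes are labeled at random, a small query is unlikely to contain a blocker, and a large query is unlikely to avoid a lower half. The permutation argument of Lubell (1966) covers all sizes at once.

**Theorem 17** *Label the nodes of either graph uniformly at random. An algorithm that makes at most $q$ blanket queries and then names a pair of nodes names an adjacent pair with probability at most $qp+k/(d-1)$, where*
$$p=\frac{3d}{\binom{h+m}{m}}\qquad\text{and}\qquad p=\frac{3d}{\binom{h+m}{m}}+\frac{3d^2}{\binom{h+m+1}{m+1}}$$
*for the first and the second graph, respectively. (Proof in Appendix A.)*

In both cases $p=O(d^{1-m})$ for fixed $m$. The constructions differ in the degree needed to reach a given $m$. An arc adds a node to $\mathbf{Up}$ at one endpoint, whereas an undirected edge does so at both.

## 5. Conclusion

For sparse DAGs, feature selection removes the degree from the exponent of $d$. With hidden confounders, no method based on exact tests or blanket queries can do so. Total conditioning remains useful, however. Applied to prefixes of the causal order, it gives the optimal exponent up to an additive constant: $k/2$ without selection bias, and $k$ with it.

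We have not determined the additive constants, and we have not optimized the factor $2^{O(k^2)}$. The results concern the oracle model. Our algorithm conditions on large sets, and we give no finite-sample guarantee for it. Conversely, the lower bounds do not cover methods that use the strength of dependencies or a parametric form. An algorithm that learns all degree-$k$ MAGs in time $f(k)\,d^{O(1)}$ must use information beyond which independences hold.

## Appendix A.

In an active walk between $X$ and $Y$, we may pass to a subwalk and assume that $X$ and $Y$ occur only at the ends.

**Lemma 18** *The following hold in any ancestral graph.*

*(i) If a walk leaves $W$ by an edge with no arrowhead at $W$, then $W$ is anterior to the next collider on the walk, or to the endpoint if there is no such collider. Hence a walk between $X$ and $Y$ that is active given $\mathbf Z$ lies in $\mathbf{Ant}(\{X,Y\}\cup\mathbf Z)$.*

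*(ii) Suppose a walk between distinct $X,Y\notin\mathbf Z$ has all its noncolliders outside $\mathbf Z$ and all its colliders in $\mathbf{An}(\{X,Y\}\cup\mathbf Z)$. Then $\mathbf Z$ does not separate $X$ and $Y$.*

**Proof** (i) The edge places $W$ in $\mathbf{Up}(W')$, where $W'$ is the next node. Suppose that $W'$ is a noncollider. If it was entered by an arrowhead, it is left by an edge with no arrowhead at $W'$. The same holds if it was entered by an undirected edge, since it then receives no arrowheads at all. The claim follows by induction.

(ii) At each collider in $\mathbf{An}(\mathbf Z)\setminus\mathbf Z$, insert a detour along a shortest directed path to $\mathbf Z$ and back. Call the colliders that are still outside $\mathbf Z$ *bad*. Each is an ancestor of $X$ or $Y$ and has no descendant in $\mathbf Z$. If some bad collider is an ancestor of $X$, take the last one and replace the walk up to it by a reversed directed path to $X$. If a bad collider remains, take the first one and replace the rest of the walk by a directed path to $Y$. The resulting walk is active. ■

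**Proof of Property 6** An active walk from $X$ to $Y$ cannot start with an edge to $\mathbf{Up}(X)$, because the next node would be a noncollider in $\mathbf Z$. It therefore enters $\mathbf{Sh}(X)$ by an arrowhead. No node of $\mathbf{Sh}(X)$ is in $\mathbf Z$, so the walk can continue only along forward arcs, and $Y\in\mathbf{Sh}(X)$. Conversely, if $Y\in\mathbf{Sh}(X)$, then an edge to a child or sibling followed by a directed path to $Y$ is active. ■

**Proof of Property 7** A walk that is active given $\mathbf U\setminus\{X,Y\}$ lies in $\mathbf U$ by Lemma 18(i). If $X$ and $Y$ occur only at its ends, it has no noncolliders. The converse follows from Lemma 18(ii).

For each connected component $\boldsymbol\Delta$ of the bidirected edges within $\mathbf U$, singletons included, take the set $\boldsymbol\Delta\cup\mathbf{Pa}(\boldsymbol\Delta)$. Take also the pair of endpoints of each undirected edge in $\mathbf U$. Two nodes are connected by a walk in $\mathbf U$ without noncolliders exactly when they lie together in one of these sets. A node occurs in the set of its own component, and in at most one more set per incident edge. ■

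**Proof of Lemma 8** Let $\mathbf Z$ be pruned, and suppose that $\mathbf Z\setminus\mathbf{Ant}(X,Y)$ is nonempty. Choose $W$ in it with $|\mathbf{Ant}(W)|$ maximal. Some walk between $X$ and $Y$ is active given $\mathbf Z\setminus\{W\}$. It is not active given $\mathbf Z$, so it contains $W$ as a noncollider.

By Lemma 18(i), $W$ is anterior to a collider $W'\in\mathbf Z\setminus\{W\}$, and so $W'\notin\mathbf{Ant}(X,Y)$. Since $W'$ receives an arrowhead, $W'\in\mathbf{Ant}(W)$ would produce a directed cycle. Thus $\mathbf{Ant}(W')\supsetneq\mathbf{Ant}(W)$, contrary to the choice of $W$. ■

Call a pair $X,Y$ *entangled* if $\mathbf{Sh}(X)$ meets $\mathbf{Ant}(Y)$ and $\mathbf{Sh}(Y)$ meets $\mathbf{Ant}(X)$.

**Lemma 19** *Let $X,Y$ be nonadjacent in an ancestral graph, and let*
$$\{X,Y\}\cup\mathbf{Up}(X)\cup\mathbf{Up}(Y)\subseteq\mathbf T\subseteq\mathbf{Ant}(X,Y).\tag{1}$$
*If the pair is not entangled, then $\mathbf T\setminus\{X,Y\}$ separates it. If it is entangled, then neither node is anterior to the other, and both have siblings.*

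**Proof** If, say, $\mathbf{Sh}(X)$ misses $\mathbf{Ant}(Y)$, then it misses $\mathbf T$, and Property 6 applies.

Now let the pair be entangled. If $X\in\mathbf{Ant}(Y)$, then $\mathbf{Ant}(X)\subseteq\mathbf{Ant}(Y)$ would miss $\mathbf{Sh}(Y)$. So $X\notin\mathbf{Ant}(Y)$. If $X$ had no sibling, its shadow would consist of descendants of $X$, and could not meet $\mathbf{Ant}(Y)$. The same arguments apply to $Y$. ■

The next lemma is our version of the hierarchy lemma of Claassen et al. (2013).

**Lemma 20** *Let $X,Y$ be nonadjacent in a MAG, and let $\mathbf T$ satisfy (1). If every other nonadjacent pair in $\mathbf T$ has a separating set inside $\mathbf T$, then $\mathbf Z=\mathbf T\setminus\{X,Y\}$ separates $X$ and $Y$.*

**Proof** Suppose that there is an active walk with $X$ and $Y$ only at its ends. Its noncolliders lie outside $\mathbf T$. Since $\mathbf{Up}(X)\subseteq\mathbf Z$, the walk enters $\mathbf{Sh}(X)$ and follows forward arcs until its first collider. A collider must exist, because otherwise the walk would reach $Y$ through a parent of $Y$, which would be a noncollider in $\mathbf Z$. So the first collider is in $\mathbf{Sh}(X)$. By symmetry, the last is in $\mathbf{Sh}(Y)$.

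Choose a subsequence $W_1,\dots,W_t$ of the collider occurrences, with $t\ge1$, and put $W_0=X$ and $W_{t+1}=Y$. We require that

- $W_1\in\mathbf{Sh}(X)$ and $W_t\in\mathbf{Sh}(Y)$;
- for $0\le i\le t$, every collider strictly between $W_i$ and $W_{i+1}$ belongs to $\mathbf{An}(W_i,W_{i+1})$.

The sequence of all colliders qualifies. Take one with $t$ minimal. Then $t\ge2$, since no node of $\mathbf{Ant}(X,Y)$ lies in both shadows.

We claim that $W_i\notin\mathbf{An}(W_{i-1},W_{i+1})$ for $1\le i\le t$. Otherwise, drop $W_i$. The second requirement is preserved by transitivity. If $i=1$, then $W_1$ is not an ancestor of $X$, so $W_2\in\mathbf{De}(W_1)\subseteq\mathbf{Sh}(X)$. The case $i=t$ is symmetric. The first requirement is thus also preserved, which contradicts minimality.

In particular, $W_i\ne W_{i+1}$ for $0\le i\le t$. By Lemma 18(ii), applied to the part of the walk between them, no subset of $\mathbf T$ separates these two nodes. They are not the pair $X,Y$, so they are adjacent.

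For $1\le i\le t$, the node $W_i$ receives an arrowhead and hence has no undirected edge. By the claim, it is not a parent of $W_{i-1}$ or $W_{i+1}$. So $W_0,\dots,W_{t+1}$ is a walk whose interior nodes are all colliders, and they lie in $\mathbf{An}(X,Y)$. By Lemma 18(ii), no set separates $X$ and $Y$. This contradicts maximality. ■

**Proof of Lemma 9** Suppose that some nonadjacent pair in $\mathbf A$ is open in the final pass. Choose such a pair $X,Y$ with $|\mathbf{Ant}(X,Y)|$ minimal. That pass tries
$$\mathbf T=\mathrm{cl}\big(\{X,Y\}\cup\mathbf{Up}(X)\cup\mathbf{Up}(Y)\big),$$
which satisfies (1) by Lemma 8. The test finds dependence. By Lemma 19, the pair is entangled. By Lemma 20 and the definition of the closure, $\mathbf T\subseteq\mathbf A$ contains a different open nonadjacent pair $X',Y'$. Minimality gives $\mathbf{Ant}(X',Y')=\mathbf{Ant}(X,Y)$.

Thus $X$ is anterior to some $W\in\{X',Y'\}$. Since $X\notin\mathbf{Ant}(Y)$, we have $W\notin\mathbf{Ant}(Y)$, and so $W\in\mathbf{Ant}(X)$. Since $X$ has a sibling, $X$ is an ancestor of $W$. If $W\ne X$, then $W\in\mathbf{Sh}(X)\cap\mathbf{Ant}(X)$, which is impossible. Hence $X\in\{X',Y'\}$, and likewise $Y\in\{X',Y'\}$. This is a contradiction. ■

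**Proof of Lemma 10** We have $\mathbf{Up}(Y)\subseteq\mathbf S$, so we may assume that $|\mathbf{Up}(Y)|>r$. Then $Y$ has at most $k-r-1\le r$ siblings. Choose $\mathbf B$ to be its siblings in $\mathbf S$, and $F$ to be the arcs from $\mathbf B$ to nodes of $\mathbf S$.

Every pair added to $F$ is an arc of $\mathcal G$. Indeed, if $W\to W'$ and $W'\in\mathbf{Sep}(W,W'')$, then $W'$ is a noncollider on the walk $W,W',W''$, so $W'\to W''$.

Conversely, take a shortest directed path from $\mathbf B$ to a node of $\mathbf S$. It lies in $\mathbf S$. Nodes two steps apart on it are nonadjacent, since an edge from a node to a proper descendant must be a forward arc. The node between them lies in each of their separating sets. So all arcs of the path enter $F$.

It follows that $\mathbf Z=\mathbf S\setminus\mathbf{De}(\mathbf B)$. Since $\mathbf S$ is a prefix that does not contain $Y$, this equals $\mathbf S\setminus\mathbf{Sh}(Y)$. In particular, $\mathbf Z\supseteq\mathbf{Up}(Y)$. By Property 6, each $W\in\mathbf Z\setminus\mathbf{Up}(Y)$ is separated from $Y$ by $\mathbf Z\setminus\{W\}$. Neighbors are never separated, so $\mathbf{Mb}_{\mathbf Z\cup\{Y\}}(Y)=\mathbf{Up}(Y)$. ■

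**Proof of Lemma 11** During the call for $Y$, all closures lie in $\mathbf S\cup\{Y\}$. Since $\mathbf S$ is settled, each newly separated pair contains $Y$. Its stored set therefore lies in $\mathbf S$.

Suppose that some $Y\in\mathbf K$ has an undirected edge. By Lemma 18(i), a walk without colliders from $Y$ to $X\in\mathbf S$ would make $Y$ anterior to $X$, which is impossible. So the empty set separates $Y$ from every node of $\mathbf S$, and COMPLETE tries it.

Otherwise, choose $Y\in\mathbf K$ with no parent in $\mathbf K$. Then $\mathbf S\cup\{Y\}$ is a prefix, and it becomes settled by Lemmas 9 and 10. In both cases, $Y$ forms at most $k$ open pairs with $\mathbf S$.

Now fix any $Y$ with this last property, and let $X\in\mathbf S\setminus\mathbf N$. We have $Y\in\mathbf K_X$. Let $W'\in\mathbf K_X$ and $W\in\mathbf{Up}(W')\setminus\mathbf S$. Then $W\in\mathbf K$, and $W\notin\mathbf{Sep}(X,Y)$. A walk from $X$ to $W$ that is active given $\mathbf{Sep}(X,Y)$ would stay active when extended to $W'$. So there is no such walk, and $W\in\mathbf K_X$.

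Thus $\mathbf S\cup\mathbf K_X$ is a prefix that strictly contains $\mathbf S$. If $\mathbf K_X\neq\mathbf K$, it is a split. If $\mathbf K_X=\mathbf K$, then $X$ has no neighbor in $\mathbf K$. ■

**Proof of Lemma 12** Put $\mathbf Z=\mathbf S\cup\mathbf C$. By Property 7, the leaking edge comes from a walk in $\mathbf U$ without noncolliders. List, in order, the nodes of this walk that lie outside $\mathbf Z$. The list starts in $\mathbf D$ and ends outside $\mathbf D$, so it has consecutive members $W\in\mathbf D$ and $Y\notin\mathbf D$. The part of the walk between them is active given $\mathbf Z$. Hence $\mathbf E\ne\emptyset$ for this $Y$.

Now fix any $Y\in\mathbf K\setminus(\mathbf D\cup\mathbf C)$ with $\mathbf E\ne\emptyset$. We have $(X\perp\!\!\!\perp Y\mid\mathbf Z)$, so $X\notin\mathbf E$. For $W\in\mathbf E$, join an active walk from $X$ to $W$ to an active walk from $W$ to $Y$. By Lemma 18(ii), the junction must be a collider outside $\mathbf{An}(\{X,Y\}\cup\mathbf Z)$.

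Suppose that $W\in\mathbf{Up}(W')$ for some $W'\in\mathbf U$. Since $W$ receives an arrowhead, we have $W\to W'$, and so $W'\notin\{X,Y\}\cup\mathbf Z$. Extending both walks by this arc shows that $W'\in\mathbf E$. Therefore $\mathbf U\setminus\mathbf E$ is a prefix. It contains $\mathbf S\cup\{X\}$ and differs from $\mathbf U$. ■

**Proof of Lemma 13** Restrict the cliques of Property 7 to $\mathbf K$, and call one *large* if it has more than $\ell$ members. Let $\mathbf H$ be the union of the large cliques. Every node of $\mathbf K\setminus\mathbf H$ is small, so it suffices to show that $\mathbf H$ is empty. Suppose that it is not.

Call $X\in\mathbf H$ *low* if $|\mathbf{Up}(X)\cap\mathbf H|\le r$. At least $|\mathbf H|/(k+1)$ nodes are low. This is clear if $r=k$. Otherwise there are no undirected edges, and $\mathbf H$ spans at most $k|\mathbf H|/2$ arcs. Each node of $\mathbf H$ that is not low receives at least $(k+1)/2$ of them, so there are at most $k|\mathbf H|/(k+1)$ such nodes.

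Call a low node *detached* if it has no neighbor in $\mathbf S$. All but at most $k^2$ low nodes are detached. If $X$ is detached, then $\mathbf C=\mathbf{Up}(X)$ is a trial set, because its members outside $\mathbf H$ are small $\mathcal M$-neighbors of $X$. Moreover, $\mathbf{Sh}(X)$ misses $\mathbf S$, since otherwise a child or sibling of $X$ would lie in $\mathbf S$. By Property 6, $\mathbf D=\{X\}\cup(\mathbf{Sh}(X)\cap\mathbf K)$. As there is no leak,
$$\text{every $\mathcal M$-neighbor of a node of }\{X\}\cup(\mathbf{Sh}(X)\cap\mathbf K)\text{ lies in }\{X\}\cup\mathbf{Sh}(X)\cup\mathbf{Up}(X).\tag{2}$$

Let $X$ and $Y$ be detached nodes that are adjacent in $\mathcal M$ but not in $\mathcal G$. By (2), $Y\in\mathbf{Sh}(X)$ and $X\in\mathbf{Sh}(Y)$. So some child or sibling $W$ of $X$ is an ancestor of $Y$, and $W\neq Y$. This node lies in $\mathbf U$ because $\mathbf U$ is a prefix, and outside $\mathbf S$ because $X$ is detached. It is thus an $\mathcal M$-neighbor of $X\in\mathbf{Sh}(Y)\cap\mathbf K$. Applying (2) to $Y$ gives $W\in\mathbf{Sh}(Y)\cup\mathbf{Up}(Y)$. An ancestor of $Y$ is not in $\mathbf{Sh}(Y)$, so $W\in\mathbf{Up}(Y)$.

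Any two detached nodes of a clique are therefore within distance two in $\mathcal G$. So a clique contains at most $k^2+1$ detached nodes, and at most $2k^2+1$ low nodes. If $c$ is the number of large cliques, then
$$\frac{|\mathbf H|}{k+1}\le(2k^2+1)\,c\qquad\text{and}\qquad c\,\ell<(k+1)|\mathbf H|,$$
where the second inequality follows from Property 7. Together they give $\ell<(k+1)^2(2k^2+1)$, a contradiction. ■

**Proof of Theorem 14** At the start of each round, the chain consists of nested prefixes, $\mathbf S$ is empty or a member of the chain, $\mathbf S$ is settled, and all stored sets lie in $\mathbf S$. Lemmas 11 and 12 show that Steps 1 and 2 preserve these conditions.

If Step 3 is reached, Lemma 11 shows that each $Y\in\mathbf K$ has $\mathbf{Up}(Y)$ among $\mathbf N$ and its $\mathcal M$-neighbors. Lemma 9 then settles $\mathbf U$, and the new stored sets lie in $\mathbf U$. By Lemma 13, all lists in this step have size $2^{O(k\log k)}$.

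Each round adds a set to the chain or advances $\mathbf S$. A chain has at most $d$ nonempty members, so $\mathbf V$ is settled after at most $2d$ rounds.

We count tests, omitting factors $2^{O(k^2)}$.

- Building the lists in Step 1 and examining the trial sets in Step 2 take $d^{r+2}$ tests per round. Computing $\mathbf K_X$, $\mathcal M$ and $\mathbf E$ takes $O(d^2)$ tests per round.
- COMPLETE is called $O(d^2)$ times. Every pass other than the last of a call stores a new set, so there are $O(d^2)$ passes in total. A pass takes $d^{r+1}$ tests in Step 1, since $\mathbf S$ contains at most $kd$ open pairs. It takes $d^2$ tests in Step 3.
- Pruning takes $O(d^4)$ tests in total.

Since $r\ge1$, the total is $2^{O(k^2)}d^{r+3}$. Each closure, each propagation of $F$ and each check for a leak takes time polynomial in $d$, with an exponent independent of $k$. ■

**Proof of Lemma 15** There are no directed cycles. Siblings lie in different legs, and no directed path joins different legs. In the second graph, base nodes receive no arrowheads. So both graphs are ancestral.

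Let $X,Y$ be nonadjacent. We show that $\mathbf Z=\mathbf{Ant}(X,Y)\setminus\{X,Y\}$ separates them. By Lemma 19, we may assume that both have siblings and that neither is anterior to the other. They then lie in two different legs, and $\mathbf{Ant}(X,Y)$ misses the third.

Consider an active walk with $X$ and $Y$ only at its ends. By Lemma 18(i), its interior nodes lie in $\mathbf Z$, so all are colliders. Its first edge cannot be an arc out of $X$, because the head of that arc would be anterior to $X$ or $Y$. The same holds at $Y$. So all its edges are bidirected, and it stays within the two legs.

Number these legs $a$ and $a+1$. The bidirected edges between them form disjoint stars, each with its center $A_i$ in leg $a$ and its leaves, among $A_{i+1}$ and $B_i$, in leg $a+1$. Two nodes of one star that lie in different legs are adjacent. This is a contradiction. ■

**Proof of Lemma 16** Let $X,Y\in\mathbf R$ be distinct, and put $\mathbf Z=\mathbf R\setminus\{X,Y\}$.

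Suppose first that $\mathbf R$ meets all three lower halves. Then every upper node is in $\mathbf{An}(\mathbf R)$. The upper nodes form a bidirected path, and every other node has an edge that points into an upper node. So $X$ and $Y$ are connected by a walk whose interior nodes are upper colliders. By Lemma 18(ii), they are dependent given $\mathbf Z$.

Suppose next that $\mathbf R$ contains no blocker. In the first graph, start at $X$ and repeatedly move to a parent outside $\mathbf R$, until one of the first $m$ base nodes is reached. Do the same from $Y$. The two nodes reached are equal or adjacent. This gives a walk from $X$ to $Y$ that has no colliders and avoids $\mathbf Z$.

In the second graph, move up in the same way until the base is reached. The base remains connected after deleting $\mathbf Z$. Otherwise, each of the two circular arcs between two disconnected nodes would contain $j$ consecutive members of $\mathbf Z$, and these would form a blocker. We can therefore join the two ascents by an undirected path that avoids $\mathbf Z$. The resulting walk again has no colliders. ■

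**Proof of Theorem 17** Fix a set of labels. Under the random labeling, it corresponds to a uniformly random set $\mathbf R$ of nodes of the same size. We can generate $\mathbf R$ as an initial segment of a uniformly random ordering of the nodes.

Fix a blocker of size $b$ and a lower half. If $\mathbf R$ contains the former and avoids the latter, then the two sets are disjoint, and all $b$ nodes of the blocker precede all $h$ nodes of the half. This has probability at most $1/\binom{h+b}{b}$. There are three lower halves and at most $d$ blockers of size $m$. The second graph also has at most $d^2$ blockers of size $2j\ge m+1$. By Lemma 16, a fixed query returns an incomplete graph with probability at most $p$.

Now fix the random choices of the algorithm. Run it for at most $q$ queries against an oracle that always returns the complete graph. Its queries, and the pair it names if it stops, do not depend on the labeling. The true run differs from this run with probability at most $qp$. A fixed pair of labels is adjacent with probability at most $k/(d-1)$. Averaging over the random choices completes the proof. ■

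**Proof of Theorem 4** The upper bounds follow from Theorem 14 and the orientation rules cited in Section 2.2.

For the lower bounds, take the first graph with $m=\lfloor(k-3)/2\rfloor$ and the second with $m=k-4$. Choose the largest $h$ for which the graph has $d'\le d$ nodes. For fixed $k$, we have $d'=d-O(1)$ and $h=\Theta(d)$, so $p=O(d^{1-m})$.

An algorithm for $d$ nodes yields one for $d'$ nodes, by adding isolated nodes and simulating the answers that concern them. An algorithm that finds the equivalence class can name an adjacent pair. Theorem 17 therefore gives $qp\ge1/2$ for large $d$, that is, $q=\Omega(d^{m-1})$. Finally, $m-1\ge k/2-3$ in the first case, and $m-1=k-5$ in the second. ■

## References

S. Akbari, E. Mokhtarian, A. Ghassami, and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. In *Advances in Neural Information Processing Systems 34*, 2021.

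T. Claassen and T. Heskes. A logical characterization of constraint-based causal discovery. In *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence*, 2011.

T. Claassen, J. M. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. In *Proceedings of the 29th Conference on Uncertainty in Artificial Intelligence*, 2013.

D. Colombo, M. H. Maathuis, M. Kalisch, and T. S. Richardson. Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, 40:294–321, 2012.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. In *Advances in Neural Information Processing Systems 12*, 1999.

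E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.

J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *Journal of Machine Learning Research*, 9:1295–1342, 2008a.

J.-P. Pellet and A. Elisseeff. Finding latent causes in causal networks: An efficient approach based on Markov blankets. In *Advances in Neural Information Processing Systems 21*, 2008b.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157, 2003.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.

P. Spirtes, C. Meek, and T. Richardson. An algorithm for causal inference in the presence of latent variables and selection bias. In *Computation, Causation, and Discovery*. AAAI Press, 1999.

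P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2001.

B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270:1–40, 2019.

J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.
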